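\documentclass[10pt,amsmath,amssymb,aps,pra,twocolumn,floatfix,nofootinbib]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newenvironment{proofsketch}{\par\noindent\textit{Proof (sketch):} }{\hfill$\square$\smallskip\par}
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\smallskip\par}
\newcommand{\runin}[1]{\smallskip{\noindent\it\textbf{#1.}} ---}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\supp}{supp}
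\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{A single $T$-gate makes distribution learning hard at constant depth,\\ even for random circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Under the learning parities with noise (LPN) assumption, one $T$-gate is enough to make density modelling of Clifford circuits intractable. For nearest-neighbour circuits on $n$ qubits, this was established for specially constructed instances of depth $n^{\Omega(1)}$. We show, under the same assumption, that neither growing depth nor a special construction is needed. Our first result is that the problem is hard on a line at depth three, while depth two is easy. Our main result concerns brickwork circuits of independent, uniformly random two-qubit Clifford gates, with one $T$-gate at the input. These are hard to learn on average at constant depth on the square grid, and at logarithmic depth on a line. The bounds on accuracy and success probability are sharp. Gaussian elimination learns one third of the random instances exactly and reaches total variation distance $1/\sqrt8$ on the rest. For every $\delta>0$ there is a constant depth beyond which no efficient learner noticeably improves on that distance for a fraction $1/3+\delta$ of the grid instances. The proof rests on a gap in the weights of the parity checks of shallow random Clifford circuits.
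\end{abstract}

\maketitle

\noindent Fitting a probabilistic model to data is a basic task of statistics and machine learning. The framework of \emph{distribution learning}~\cite{Kearns} asks for which sources of data this can be done efficiently. Shallow, geometrically local quantum circuits are a natural source to consider, since they are what present devices run. There is also reason to expect them to be easy. Distant groups of output bits are independent, and the output \emph{states} of shallow circuits on a line or a grid can be learned efficiently from quantum copies~\cite{Huang}. So can states prepared with few non-Clifford gates~\cite{Grewal}.

When only computational basis samples are available, Hinsche \emph{et al.}~\cite{Hinsche} found an abrupt transition. Clifford distributions are efficiently learnable, but with one additional $T$-gate, learning an evaluator is as hard as \emph{learning parities with noise} (LPN). Their Theorem~2 is a worst-case statement about one-dimensional circuits of depth $n^{\Omega(1)}$. They remark that constant depth suffices if locality is abandoned, and they ask what happens for shallower local circuits and for typical circuits. Related LPN reductions exist for IQP circuits~\cite{Park} and free fermions~\cite{Fermions}. These are again worst-case, and the latter again uses either depth $n^{\Omega(1)}$ or non-local gates. Average-case lower bounds are known for random brickwork circuits of super-logarithmic depth, for learners limited to statistical queries~\cite{Average}. Hidden global parities have also been identified as an obstacle to training neural networks on many-body data~\cite{Kumar}.

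In this letter we address both questions, for arbitrary learning algorithms and with no change in the assumption. Firstly, we lower the depth in the theorem of Ref.~\cite{Hinsche} from $n^{\Omega(1)}$ to three, which is optimal.

Secondly, we show that hard instances are common. For the standard ensemble of random brickwork Clifford circuits on the square grid, at a sufficiently large constant depth, one $T$-gate makes almost two thirds of the instances hard. The other third is solved by Gaussian elimination. To our knowledge, no average-case hardness result against general learners was previously available for the output distributions of constant-depth random brickwork circuits. Table~\ref{tab} compares the statements.

\begin{table}[b]
\caption{Hardness, under LPN, of learning an evaluator for nearest-neighbour Clifford circuits with one $T$-gate.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{llll}
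 & Geometry & Instances & Sufficient depth\\ \hline
Ref.~\cite{Hinsche} & line & worst case & $n^{\Omega(1)}$\\
Theorem~\ref{thm:line} & line & worst case & $3$ (optimal)\\
Theorem~\ref{thm:random} & line & random & $O(\log n)$\\
Theorem~\ref{thm:random} & grid & random & $O(1)$
\end{tabular}
\end{ruledtabular}
\end{table}

\runin{Setting}
We study the following problem, in which $\tv$ is the total variation distance.

\begin{problem}[Density modelling]
From independent samples of an unknown distribution $P$ on $\{0,1\}^n$, produce an \emph{evaluator}, that is, an algorithm computing $x\mapsto Q(x)$, for some distribution $Q$ with $\tv(P,Q)\le\eps$.
\end{problem}

\noindent We call $\eps$ the error. A learner runs in time $\tau$ if $\tau$ bounds its own running time and that of its evaluator. Circuits start in $\ket{0^n}$ and end with a measurement of every qubit. They consist of layers of disjoint gates, each a one-qubit Clifford gate, a nearest-neighbour two-qubit Clifford gate, or $T=\mathrm{diag}(1,e^{i\pi/4})$. Throughout,
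\begin{equation}
\beta=\frac1{\sqrt2},\qquad \eta=\frac{1-\beta}2=\sin^2\frac\pi8,\qquad \eps_*=\frac\beta2=\frac1{\sqrt8}.
\end{equation}
An LPN sample with secret $s\in\F^k$ is a pair $(a,s\cdot a+e)$, where $a\in\F^k$ is uniform and the independent bit $e$ equals $1$ with probability $\eta$. To \emph{solve LPN in dimension $k$} is to recover every $s$ from such samples with probability at least $2/3$. We assume that this cannot be done in time $\poly(k)$. This is the noise rate used in Ref.~\cite{Hinsche}. Our reductions are classical, so they exclude classical or quantum learners according to which version of the assumption is made.

Our random circuits act on $\{1,\dots,N\}^D$, with $D\in\{1,2\}$ and $n=N^D$. The lattice edges split by direction and parity into $2D$ matchings. A \emph{brickwork circuit} $U$ of depth $d$ cycles through these in any fixed order and applies an independent, uniformly random two-qubit Clifford gate to each edge of each layer. We choose a site $j$ uniformly and independently, and consider
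\begin{equation}\label{eq:ensemble}
P_{U,j}(x)=\bigl|\langle x|\,U\,T_jH_j\ket{0^n}\bigr|^2 ,
\end{equation}
where $H$ is the Hadamard gate. The total depth is $d+2$.

\runin{Learning by Gaussian elimination}
We begin with the elementary upper bounds against which our results should be measured. The first applies the Clifford learner of Ref.~\cite{Hinsche} without modification.

\begin{proposition}\label{prop:base}
Let $P$ be the output distribution of any Clifford circuit with one $T$-gate.
\begin{enumerate}
\item[(a)] Gaussian elimination on $O(n)$ samples finds, with probability at least $1-2^{-n}$, the uniform distribution on the support of $P$. Its distance from $P$ is $0$ or $\eps_*$.
\item[(b)] For the ensemble \eqref{eq:ensemble} with $d\ge2D$, this distance is $0$ with probability exactly $1/3$.
\item[(c)] Polynomially many calls to an LPN solver in dimension at most $n$ determine $P$ exactly, with probability $1-o(1)$.
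\end{enumerate}
\end{proposition}

\begin{proofsketch}
The support is an affine space. On it, $P$ is either uniform or has a single parity of bias $\beta$. Which case occurs depends on whether the final measurement reads out $Z$, or one of $X$ and $Y$, on the non-stabilizer input qubit.
\end{proofsketch}

\runin{Hardness at depth three}
The circuits of Ref.~\cite{Hinsche} collect a parity on one qubit, and on a line this takes depth proportional to the number of bits involved. We avoid this cost by leaving the parity spread over the whole line.

\begin{theorem}\label{thm:line}
Suppose that a time-$\tau$ learner reaches error $\eps_*-\gamma$, where $\gamma>0$, with probability at least $p$ on every depth-three Clifford circuit with one $T$-gate on a line of $n$ qubits. Then LPN in dimension $\lfloor(n-1)/2\rfloor$ can be solved in time $\tau\cdot\poly(n,1/\gamma,1/p)$. Under the LPN assumption, these circuits are therefore not efficiently learnable with respect to an evaluator. At depth two they are efficiently learnable.
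\end{theorem}

\begin{proofsketch}
Teleport $HTH\ket0$ along a chain of Bell pairs, make no corrections, and measure it. The outcomes are uniform except for one biased parity that runs along the chain. Following the $l$-th Bell measurement by a CNOT gate precisely when $s_l=1$ writes the secret into this parity.
\end{proofsketch}

Trading depth for width by teleportation is a well-known device~\cite{GC,TD}. What matters here is that the reduction can simulate all the teleportation outcomes from one LPN sample.

\runin{Hardness of learning random circuits}
The circuits just described are fragile, because a single product gate cuts the chain. On a line this fragility does make very shallow random circuits easy.

\begin{proposition}\label{prop:easy}
For $D=1$ and $d\le\frac13\log_2\log_2n$, a polynomial-time algorithm finds $P_{U,j}$ exactly with probability $1-o(1)$.
\end{proposition}

\noindent Our main theorem shows that the grid behaves differently.

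\begin{theorem}\label{thm:random}
For every $\delta\in(0,2/3)$ there are constants $d_0,\lambda>0$ such that the following holds for all large $n$. Let
\begin{equation}\label{eq:regime}
D=2,\ d\ge d_0\qquad\text{or}\qquad D=1,\ d\ge d_0\log_2 n .
\end{equation}
Suppose that a time-$\tau$ learner for $P_{U,j}$ reaches error $\eps_*-\gamma$, where $\gamma>0$, with probability at least $1/3+\delta$ over the circuit, the samples and its own randomness. Then LPN in dimension $\lfloor\lambda n\rfloor$ can be solved in time $\tau\cdot\poly(n,d,1/\gamma)$. This remains true if the learner is told $j$ and all gates outside the last layer.

In particular, under the LPN assumption no efficient learner of this kind exists when $d$ and $1/\gamma$ are at most $\poly(n)$.
\end{theorem}

\begin{proofsketch}
Call an output bit \emph{pivotal} if flipping it preserves the support of $P_{U,j}$ and reverses the biased parity. We show that nearly all non-uniform instances have $\Omega(n)$ pivotal bits. The reduction draws a circuit from the ensemble and selects $\lfloor\lambda n\rfloor$ last-layer gates that touch pivotal bits. Consider the circuit in which the $l$-th selected gate is followed by a CNOT gate when $s_l=1$. Its law is the same for every $s$, and its output can be sampled from LPN samples without knowing $s$. An evaluator with error below $\eps_*$ then reveals $s$.
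\end{proofsketch}

By Proposition~\ref{prop:base}(a,b), neither $\eps_*$ nor $1/3$ can be improved. By part~(c), the assumption is necessary as well as sufficient. Moreover, both theorems lose only a constant factor in the dimension. LPN can be solved in time $2^{O(k/\log k)}$~\cite{BKW}. If that exponent has the right order, both learning problems therefore have complexity $2^{\Theta(n/\log n)}$, the same as for single-$T$ circuits of unrestricted depth and connectivity.

\runin{Parity checks of shallow random circuits}
The pivotal bits come from an unconditional structural result. A \emph{check} of a stabilizer state is a vector $v\in\F^n$ for which the parity $v\cdot x$ of the measurement outcome $x$ is deterministic.

\begin{theorem}\label{thm:gap}
For every $\nu>0$ there is a $d_0$ such that the following holds in the regime \eqref{eq:regime} for all large $n$. With probability at least $1-\nu$, every check of $U\ket{0^n}$ has Hamming weight at most $\nu n$ or within $\nu n$ of $n/2$.
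\end{theorem}

\begin{proofsketch}
Take $q$ disjoint cubes of side $L$, and fix all gates except some whose future lies inside these cubes. Whatever the fixed gates are, the probability that one check has a density far from both $0$ and $1/2$ in all $q$ cubes is $e^{-\Omega(qL^D)}$. On a line, a union bound with $L=O(\log n)$ finishes the proof. On the grid, a check that is sparse in one place and dense in another has an entire contour of such cubes. A Peierls argument shows that these contours are rare already for constant $L$.
\end{proofsketch}

Liu \emph{et al.}~\cite{Liu} studied the weights of these checks numerically. The underlying phenomenon is long-range measurement-induced entanglement, which was predicted in Refs.~\cite{Napp,Bao} and related to diagonal stabilizers in Ref.~\cite{BeneWatts}. McGinley, Ho and Malz~\cite{McGinley} proved it for several constant-depth ensembles by a sum over domain walls, and our use of contours is in the same spirit. For the estimate inside a cube we use the standard spin model for second moments~\cite{Nahum}, in the biased and unbiased forms of Dalzell, Hunter-Jones and Brand\~ao~\cite{Dalzell}. Applied to the whole lattice, that model gives the expected number of checks, which stays bounded only from logarithmic depth onwards~\cite{Dalzell,TwoDesign}. Fixing the gates outside the cubes is what lets us work at constant depth.

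\runin{Conclusions}
We have found the exact depth at which one $T$-gate makes density modelling hard, and shown that the hardness persists for random constant-depth circuits on a grid. As in the theorem of Ref.~\cite{Hinsche} that we strengthen, our statements concern evaluators. They also cover learners that return a Clifford circuit with one $T$-gate, whose probabilities are easy to compute.

Some quantitative questions are not settled here. Our constant $d_0$ is large, whereas simulations place the onset of measurement-induced entanglement at depth six~\cite{BeneWatts}. Does hardness on a constant fraction of instances begin there too? On a line, our bounds do not cover the depths between order $\log\log n$ and order $\log n$. Finally, we have not determined the fraction of hard instances when the $T$-gate is placed in the interior of a random circuit.

\onecolumngrid
\newpage
\appendix

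\section{Preliminaries}

\noindent We identify $v\in\F^n$ with the set of its nonzero coordinates, and write $|v|$ for its weight, $\ee_i$ for the unit vectors and $Z^v=\prod_{i\in v}Z_i$. The checks of a stabilizer state are the $v$ for which $Z^v$ or $-Z^v$ is a stabilizer. They form a subspace, the \emph{check space}. The support of a subspace $\C\subseteq\F^n$ is the union of its elements. Each coordinate in the support equals $1$ on half of $\C$, so
\begin{equation}\label{eq:support}
\dim\C\le|\supp\C|=2\avg_{v\in\C}|v| .
\end{equation}
Pauli operators are counted up to phase, so that they form the symplectic space $\F^{2n}$. A pairwise commuting set of Pauli operators supported on a set $F$ of qubits has at most $2^{|F|}$ elements. Conjugating a Pauli operator by a Clifford circuit takes polynomial time~\cite{AG}.

We use three properties of a brickwork circuit $U$ of depth $d\ge2D$, with $N\ge2$.
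\begin{enumerate}
\item[(B1)] Any $2D$ consecutive layers use every edge of the lattice, and each layer leaves at most $2N^{D-1}$ qubits idle.
\item[(B2)] Multiplying $U$ on either side by one-qubit Clifford gates, chosen independently of $U$, does not change its law. Indeed, each of them can be absorbed in the first or last gate acting on its qubit.
\item[(B3)] $U^\dagger$ is a brickwork circuit for the reversed order of the matchings. There are finitely many orders, so all constants below may be taken independent of the order.
\end{enumerate}

The following objects describe the effect of the $T$-gate.

\begin{definition}\label{def:VW}
For a Clifford unitary $U$ and a site $j$, let $W$ be the space of all $v\in\F^n$ such that $U^\dagger Z^vU$ acts as $I$ or $Z$ on every site other than $j$. Let $V\subseteq W$ be the subspace for which it also acts as $I$ on site $j$. The sites in $\supp W\setminus\supp V$ are called \emph{pivotal}.
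\end{definition}

\begin{lemma}[Normal form]\label{lem:normal}
We have $\dim W=\dim V+1$. For all $w\in W\setminus V$, the operator $U^\dagger Z^wU$ has the same factor $\sigma\in\{X,Y,Z\}$ at site $j$. There is an affine space $A=x_0+V^\perp$ such that $P_{U,j}$ is uniform on $A$ if $\sigma=Z$, and otherwise
\begin{equation}\label{eq:normal}
P_{U,j}(x)=\frac{\one_A(x)}{|A|}\Bigl(1+\beta(-1)^{w\cdot(x+x_0)}\Bigr)\qquad\text{for any }w\in W\setminus V .
\end{equation}
All these data can be computed from the circuit in polynomial time. For a brickwork circuit with $d\ge2D$, the label $\sigma$ is uniform and independent of $(j,V,W)$.
\end{lemma}

\begin{proof}
In the symplectic space let $\mathcal M=\{U^\dagger Z^vU:v\in\F^n\}$ and $\mathcal K=\{Z^u:u_j=0\}$. These have dimensions $n$ and $n-1$, and $\mathcal M$ is its own symplectic complement. The spaces $W$ and $V$ correspond to $\mathcal M\cap\mathcal K^\perp$ and $\mathcal M\cap\mathcal K$. Hence
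\[
\dim W=2n-\dim(\mathcal M+\mathcal K)=2n-(2n-1-\dim V)=\dim V+1 .
\]
Thus $W\setminus V$ is a single coset of $V$, and $\sigma$ is well defined.

For $v\in W$, the operator $U^\dagger Z^vU$ is a sign times an element of the abelian group generated by $\sigma_j$ and the $Z_i$ with $i\ne j$. This sign is a character of $W$, so it equals $(-1)^{v\cdot x_0}$ for some $x_0$. In the state $TH\ket0$ we have $\langle X\rangle=\langle Y\rangle=\beta$ and $\langle Z\rangle=0$. The Fourier coefficient $\E_{x\sim P_{U,j}}(-1)^{v\cdot x}$ is therefore $(-1)^{v\cdot x_0}$ on $V$, is $\langle\sigma\rangle(-1)^{v\cdot x_0}$ on $W\setminus V$, and vanishes outside $W$. Fourier inversion gives the stated form, and the data are found by linear algebra.

Finally, multiply $U$ on the right by a uniformly random one-qubit Clifford gate at site $j$. This keeps $V$ and $W$ and makes $\sigma$ uniform. By (B2) it does not change the ensemble.
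\end{proof}

\section{Useful reductions}

\noindent Both hardness proofs end with the next lemma. It refines the reduction from noisy parities to evaluators of Kearns \emph{et al.}~\cite{Kearns} so that it works up to error $\eps_*$. The bit-by-bit recovery is the usual one from search-to-decision reductions for LPN (cf.\ Ref.~\cite{BFKL}).

\begin{lemma}[Decoding reduction]\label{lem:decode}
Let $A\subseteq\F^n$ be a known affine space, and let $\pi=(a,b):A\to\F^k\times\F$ be a known surjective affine map. For $s\in\F^k$ put
\begin{equation}\label{eq:Ps}
\chi_s(x)=(-1)^{b(x)+s\cdot a(x)},\qquad P_s(x)=\frac{\one_A(x)}{|A|}\bigl(1+\beta\chi_s(x)\bigr).
\end{equation}
An LPN sample with unknown secret $s$ can be converted in polynomial time into a sample of $P_s$. From an evaluator for any $Q$ with $\tv(P_s,Q)\le\eps_*-\gamma$, one can recover $s$ with probability at least $9/10$, using $\poly(n,1/\gamma)$ time, evaluations and fresh LPN samples.
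\end{lemma}

\begin{proof}
Given an LPN sample, output a uniformly random preimage under $\pi$. All fibres of $\pi$ have the same size, so the output has law $P_s$.

For $x\in A$, let $f(x)$ be the point of $[-\beta,\beta]$ closest to $|A|Q(x)-1$. Since $\beta\chi_s(x)$ is an endpoint of this interval,
\[
\beta-f(x)\chi_s(x)=|f(x)-\beta\chi_s(x)|\le|A|\,|Q(x)-P_s(x)| .
\]
Put $\mu=\avg_Af\chi_s$. Averaging over $A$ gives $\beta-\mu\le2\,\tv(P_s,Q)\le\beta-2\gamma$, so $\mu\ge2\gamma$.

The mean of $f$ on a converted sample is $\avg_Af+\beta\mu$. If the bit $a_l$ of the LPN sample is flipped before the conversion, the mean becomes $\avg_Af+(-1)^{s_l}\beta\mu$. The two means agree when $s_l=0$ and differ by at least $4\beta\gamma$ when $s_l=1$. By Hoeffding's inequality, $O(\gamma^{-2}\log(2k))$ samples for each $l$ determine all bits of $s$ with probability at least $9/10$.
\end{proof}

A candidate secret can be tested on fresh samples, because the true one predicts the label with probability $1-\eta$ and any other with probability $1/2$. A procedure that finds $s$ with probability $p$ can thus be turned into an LPN solver by $O(1/p)$ independent repetitions. Also, a solver in dimension $k$ works in every smaller dimension, since one can append random bits to the examples. We use both facts without further comment.

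\section{Proofs of Propositions~\ref{prop:base} and~\ref{prop:easy}}

\noindent\textit{Proof of Proposition~\ref{prop:base}:}
Write the circuit as $C_2T_iC_1$ with $C_1,C_2$ Clifford. If $C_1\ket{0^n}$ is an eigenvector of $Z_i$, then the output is a stabilizer state and $P$ is uniform on an affine space. Otherwise, choose stabilizer generators $g_1,\dots,g_n$ of $C_1\ket{0^n}$ of which only $g_1$ anticommutes with $Z_i$. There is a Clifford unitary $C$ that conjugates $Z_1$ to $Z_i$, $X_1$ to $g_1$, and $Z_l$ to $g_l$ for $l\ge2$. Up to a phase the output state is $C_2CT_1H_1\ket{0^n}$, so Lemma~\ref{lem:normal} applies.

In every case $P$ is supported on an affine space $A$, where it is at least $(1-\beta)/|A|$. Each of the at most $2^{n+1}$ affine hyperplanes of $A$ thus has probability at most $1-\eta$. Hence $M$ samples have affine span $A$ except with probability $2^{n+1}(1-\eta)^M$. The distribution \eqref{eq:normal} is at distance exactly $\beta/2$ from the uniform distribution on $A$. This proves (a), and (b) follows because $\sigma$ is uniform.

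For (c), find $A$ and choose affine coordinates $y$ on it. If $P$ is not uniform, its density in these coordinates is $1+\beta(-1)^{w'\cdot y+z}$ for some $w'\ne0$ and $z\in\F$. For any $i$ with $w'_i=1$, taking $y_i+z$ as the label and the other coordinates as the example gives LPN samples. Run the solver $O(n)$ times for each guess of $(i,z)$, and estimate the bias of every resulting parity on fresh samples. Return the corresponding distribution if one has bias $\beta$, and the uniform distribution on $A$ otherwise.\hfill$\square$

\medskip
\noindent\textit{Proof of Proposition~\ref{prop:easy}:}
Up to phase there are $11520$ two-qubit Clifford gates, and $24^2$ of them, a fraction $1/20$, are products of one-qubit gates. Call an edge broken if all its gates are products. Edges are broken independently, each with probability at least $20^{-\lceil d/2\rceil}=\Omega((\log n)^{-3/4})$. With probability $1-o(1)$, there is a broken edge or an end of the line within distance $\log_2n$ on both sides of $j$.

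In that case $P_{U,j}$ is a product of a single-$T$ distribution on an interval of $O(\log n)$ sites and of uniform distributions on affine spaces. If it is not uniform on its support, it has a Fourier coefficient of modulus $\beta$ at a vector inside this interval. Any such vector can serve as $w$ in Eq.~\eqref{eq:normal}. There are polynomially many candidates, and all Fourier coefficients lie in $\{0,\pm\beta,\pm1\}$. It therefore suffices to find $A$ and estimate the coefficient of each candidate.\hfill$\square$

\section{Proof of Theorem~\ref{thm:line}}

\begin{proof}
At depth two, the $T$-gate either acts on $\ket0$ or directly precedes the measurement. In both cases deleting it leaves the distribution unchanged, and Gaussian elimination learns the distribution exactly.

For depth three, let $k=\lfloor(n-1)/2\rfloor$ and use qubits $0,\dots,2k$. If $n$ is even, the remaining qubit stays idle. For $s\in\F^k$ consider the following layers.
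\begin{enumerate}
\item Apply $H$ to qubit $0$. For $l=1,\dots,k$, prepare $(\ket{00}+\ket{11})/\sqrt2$ on qubits $(2l-1,2l)$.
\item Apply $T$ to qubit $0$.
\item For $l=1,\dots,k$, apply to qubits $(2l-2,2l-1)$ the two-qubit Clifford gate composed, in this order, of $H$ on qubit $0$ (only if $l=1$), a CNOT, $H$ on qubit $2l-2$, and a second CNOT (only if $s_l=1$). Both CNOT gates have control $2l-2$.
\end{enumerate}
First let $s=0$. The circuit then measures the commuting observables
\[
X_{2l-2}X_{2l-1}\quad(\text{bit }x_{2l-2}),\qquad Z_{2l-2}Z_{2l-1}\quad(\text{bit }x_{2l-1}),\qquad Z_{2k}\quad(\text{bit }x_{2k})
\]
on the product of $HTH\ket0$ and $k$ Bell pairs. Any product of these observables has equal Pauli factors on qubits $2l-2$ and $2l-1$, and has $I$ or $Z$ on qubit $2k$. Its expectation vanishes unless it also has equal factors on the two halves of every Bell pair. This leaves only the identity and $Z_0Z_1\cdots Z_{2k}$, and the latter has expectation $\beta$. The output distribution on these qubits is therefore
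\[
2^{-(2k+1)}\bigl(1+\beta(-1)^{b(x)}\bigr),\qquad b(x)=x_{2k}+\sum_{l=1}^kx_{2l-1}.
\]
For general $s$, the final CNOT gates replace $x_{2l-1}$ by $x_{2l-1}+s_lx_{2l-2}$. The distribution becomes $P_s$ of Eq.~\eqref{eq:Ps}, with $A=\F^{2k+1}\times\{0\}^{n-2k-1}$ and $a(x)=(x_0,x_2,\dots,x_{2k-2})$. The map $(a,b)$ is surjective and does not depend on $s$. By Lemma~\ref{lem:decode}, running the learner on converted LPN samples and decoding its output finds $s$ with probability at least $9p/10$.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}

\noindent This appendix uses Theorem~\ref{thm:gap}, which is proved independently in Appendix~\ref{app:gap}. We first show that there are many pivotal sites and then give the reduction.

Let $0<\nu\le1/100$. Call $v\in\F^n$ \emph{light} if $|v|\le\nu n$, and \emph{heavy} if $\bigl||v|-n/2\bigr|\le\nu n$. Call a subspace $\C$ \emph{gapped} if each of its elements is light or heavy. The sum of two light vectors cannot be heavy, so the light vectors of a gapped space form a subspace $\C_0$. We write $r(\C)=\dim(\C/\C_0)$. By Eq.~\eqref{eq:support},
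\begin{equation}\label{eq:light}
\dim\C_0\le|\supp\C_0|\le2\nu n .
\end{equation}

\begin{lemma}[Few independent heavy checks]\label{lem:rank}
Let $\C$ be the check space of $U\ket{0^n}$ for a brickwork circuit with $d\ge2D$. For every integer $R\ge1$, the probability that $\C$ is gapped with $r(\C)>R$ is at most $4(3/4)^R$.
\end{lemma}

\begin{proof}
By (B2) it suffices to fix an arbitrary stabilizer state and to measure it in uniformly random bases $\vartheta\in\{X,Y,Z\}^n$. The check space is then the set $\C(\vartheta)$ of all $v$ for which $\bigotimes_{i\in v}\vartheta_i$ is a stabilizer up to sign. We use the following observation.
\begin{quote}
$(*)$\quad If $\vartheta$ and $\vartheta'$ differ exactly at site $i$, then $i$ is not in the support of both $\C(\vartheta)$ and $\C(\vartheta')$.
\end{quote}
Indeed, otherwise two stabilizers would anticommute.

Let $\mathcal E_r$ be the set of $\vartheta$ for which $\C(\vartheta)$ is gapped with $r(\C(\vartheta))=r$. Take $r\ge2$ and $\vartheta\in\mathcal E_r$, and write $\C=\C(\vartheta)$. At least three quarters of $\C$ is heavy, so Eqs.~\eqref{eq:support} and~\eqref{eq:light} give
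\[
|\supp\C\setminus\supp\C_0|\ge\tfrac32\bigl(\tfrac12-\nu\bigr)n-2\nu n\ge\tfrac23n .
\]
Pick a site $i$ in this set, and obtain $\vartheta'$ by changing $\vartheta_i$ to either of the other two bases. Checks that avoid $i$ are unaffected, so $(*)$ gives $\C(\vartheta')=\{v\in\C:v_i=0\}$. This is a hyperplane of $\C$ containing $\C_0$, and hence $\vartheta'\in\mathcal E_{r-1}$.

Each element of $\mathcal E_r$ thus has at least $4n/3$ such moves. Again by $(*)$, each $\vartheta'$ is reached by at most one move per site. Therefore $|\mathcal E_r|\le\frac34|\mathcal E_{r-1}|$, which gives $\Pr[\mathcal E_r]\le(3/4)^{r-1}$. Summing over $r>R$ proves the claim.
\end{proof}

\begin{lemma}[Many pivotal sites]\label{lem:pivotal}
For every $\delta\in(0,1)$ there are $d_0,\lambda>0$ such that the following holds in the regime \eqref{eq:regime} for all large $n$. With probability at least $1-\delta/3$, there are at least $9\lambda n$ pivotal sites and $\dim V\le\lambda n$.
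\end{lemma}

\begin{proof}
Choose $R$ with $12(3/4)^R\le\delta/8$. Put $\nu=\min\{\delta/100,2^{-R-5}\}$ and $\lambda=2^{-R}/10$, and take $d_0\ge4$ from Theorem~\ref{thm:gap}.

Consider the three stabilizer states obtained by applying $U$ to the $+1$ eigenstate of $X$, $Y$ or $Z$ at site $j$ and $\ket0$ elsewhere. By (B2), each has the law of $U\ket{0^n}$. The space $W$ is the check space of one of them, namely the one for $\sigma$. By Theorem~\ref{thm:gap}, Lemma~\ref{lem:rank} and a union bound,
\begin{equation}\label{eq:Wgood}
\Pr[W\text{ is gapped and }r(W)\le R]\ge1-3\nu-12(3/4)^R .
\end{equation}

Next, let $E$ be the event that $W\setminus V$ contains a light vector $v$. By the last statement of Lemma~\ref{lem:normal}, $\Pr[E]=3\Pr[E\text{ and }\sigma=Z]$. On the latter event we have $U^\dagger Z^vU=\pm Z^u$ with $u_j=1$, and so $u$ is a check of the reversed circuit $U^\dagger\ket{0^n}$. Let $\C'$ be the check space of that state. One of three things must happen.
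\begin{enumerate}
\item $\C'$ is not gapped. By (B3) and Theorem~\ref{thm:gap}, this has probability at most $\nu$.
\item $\C'$ is gapped and $u$ is light, so that $j\in\supp\C'_0$. Since $j$ is uniform and independent of $U$, Eq.~\eqref{eq:light} bounds the probability by $2\nu$.
\item $u$ is heavy. Fix $v$. By (B2), given the support of $U^\dagger Z^vU$, its nontrivial factors are independent and uniform in $\{X,Y,Z\}$. It is therefore diagonal with heavy support with probability at most $3^{-0.49n}$. There are at most $2^{n/10}$ light vectors $v$, so this case has probability $o(1)$.
\end{enumerate}
Hence $\Pr[E]\le9\nu+o(1)$. Except with probability $12\nu+\delta/8+o(1)\le\delta/3$, the event in Eq.~\eqref{eq:Wgood} holds and $E$ fails. Assume this from now on.

All of $W\setminus V$ is then heavy, and $W_0\subseteq V$ makes up a fraction at least $2^{1-R}$ of $V$. A site of $\supp V$ belongs to half the vectors of $V$ and to half those of $W\setminus V$. A pivotal site belongs to none of the former and to all of the latter. The number of pivotal sites therefore equals
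\[
\avg_{v\in W\setminus V}|v|-\avg_{v\in V}|v|\ \ge\ \bigl(\tfrac12-\nu\bigr)n-\Bigl(\tfrac12\bigl(1-2^{1-R}\bigr)+\nu\Bigr)n=(2^{-R}-2\nu)n\ \ge\ 9\lambda n .
\]
Finally, $\dim V\le2\nu n+R\le\lambda n$ for large $n$, by Eq.~\eqref{eq:light}.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:random}:}
Take $d_0$ and $\lambda$ from Lemma~\ref{lem:pivotal}, and let $k=\lfloor\lambda n\rfloor$. In each gate of the last layer, designate one qubit as the \emph{control} and the other as the \emph{target}, independently and uniformly. Let $\omega$ consist of all the gates, the site $j$ and these designations. It is uniformly distributed on a finite set.

\emph{Selecting gates.} Go through the last-layer gates with a pivotal target in a fixed order. Select a gate if the unit vector of its control lies outside the span of $V$ and the unit vectors of the controls selected before. Stop once $k$ gates are selected. Call $\omega$ \emph{usable} if this happens and $\sigma\ne Z$. Usability can be tested in polynomial time.

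Condition on a circuit that satisfies the conclusion of Lemma~\ref{lem:pivotal}. The number of gates with a pivotal target is a sum of independent indicators, and by (B1) its mean is at least $(9\lambda n-2N^{D-1})/2$. With probability $1-o(1)$ it exceeds $4\lambda n$. The controls of these gates then span a space of dimension at least $3\lambda n$ modulo $V$, so the selection succeeds. For large $n$ we conclude that
\[
\Pr[\omega\text{ is not usable}]\le\tfrac13+\tfrac\delta2 .
\]
Consequently the learner succeeds with probability at least $\delta/2$ on a uniformly random usable $\omega$.

\emph{Inserting the secret.} Let $\omega$ be usable, and let the selected gates have controls $i_1,\dots,i_k$ and targets $i'_1,\dots,i'_k$. For $s\in\F^k$, define $\omega_s$ by following the $l$-th selected gate with a CNOT from $i_l$ to $i'_l$ whenever $s_l=1$, and merging the two into one Clifford gate. Conjugation by these CNOT gates acts on the exponent of $Z^v$ as the involution
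\[
v\longmapsto v+\sum_{l=1}^ks_l\,v_{i'_l}\,\ee_{i_l}.
\]
The spaces $V$ and $W$ of $\omega_s$ are the images of those of $\omega$, and $\sigma$ is unchanged. The involution fixes $V$ pointwise, because the targets $i'_l$ lie outside $\supp V$. It also changes no target coordinate of any vector. Thus $\omega_s$ has the same $V$ and the same gates with a pivotal target as $\omega$, and the same gates are selected. It follows that $\omega\mapsto\omega_s$ is an involution of the usable set. In particular, for \emph{every} $s$, if $\omega$ is uniform on the usable set then so is $\omega_s$.

Let $A,x_0,w$ be the data of Lemma~\ref{lem:normal} for $\omega$. On outcomes, the CNOT gates act as $x\mapsto x+\sum_ls_lx_{i_l}\ee_{i'_l}$. Since each $i'_l$ is pivotal, this map preserves $A$ and adds $\sum_ls_lx_{i_l}$ to $w\cdot x$. The output distribution of $\omega_s$ is therefore $P_s$ of Eq.~\eqref{eq:Ps}, with
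\[
a(x)=(x_{i_1},\dots,x_{i_k}),\qquad b(x)=w\cdot(x+x_0).
\]
The vectors $\ee_{i_1},\dots,\ee_{i_k}$ are independent modulo $V$ by construction. They remain so together with $w$, because $w$ is nonzero at $i'_1$, where they and all of $V$ vanish. Hence $(a,b)$ is surjective on $A=x_0+V^\perp$.

\emph{Solving LPN.} Draw a usable $\omega$ by rejection sampling and compute $A$, $a$ and $b$. None of this involves the unknown secret $s$. Convert LPN samples into samples of $P_s$ by Lemma~\ref{lem:decode}, and give them to the learner. We may also give it $j$ and the gates outside the last layer, which are the same for $\omega$ and $\omega_s$. The learner faces a uniformly random usable instance, so it reaches error $\eps_*-\gamma$ with probability at least $\delta/2$. In that case Lemma~\ref{lem:decode} recovers $s$ with probability at least $9/10$. Repeating $O(1/\delta)$ times completes the reduction.\hfill$\square$

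\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\noindent A \emph{window} is a cube $\Lambda$ of side $L$ inside the lattice, and $m=L^D$ is its size. The density of a set $v$ on $\Lambda$ is $|v\cap\Lambda|/m$. Fix $0<\alpha\le1/10$. We call $v$ \emph{sparse} on $\Lambda$ if its density is at most $\alpha$, \emph{balanced} if its density is within $\alpha$ of $1/2$, and \emph{irregular} otherwise.

\begin{lemma}[Irregular windows]\label{lem:window}
There are $c,L_0>0$, depending only on $\alpha$, with the following property. Let $d\ge L\ge L_0$, and fix $q$ pairwise disjoint windows. The probability that some check of $U\ket{0^n}$ is irregular on all of them is at most $e^{-cmq}$.
\end{lemma}

\begin{proof}
Put $\theta=\alpha^2/9$ and $h=\lfloor\theta L/16\rfloor$. Throughout, $L$ is large in terms of $\alpha$. We number the layers backwards, so that layer $1$ is the last one applied.

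\smallskip
\emph{Step 1: Fixing the outer gates.}
For each window $\Lambda$ put $\Lambda^{(0)}=\Lambda$. For $t=1,\dots,h$, call a gate of layer $t$ \emph{inner} if both its qubits lie in $\Lambda^{(t-1)}$, and let $\Lambda^{(t)}$ be the set of qubits of these gates. By induction, $\Lambda^{(t)}$ contains the concentric cube $K_t$ of side $L-2t$. Any gate that is applied after an inner gate and shares a qubit with it is also inner.

Let $\Omega$ be the union of the windows. By (B2) we may append independent random one-qubit Clifford gates on $\Omega$, whose product we call $B$. The circuit then factors as $BGU'$, where $G$ consists of the inner gates and $U'$ of all other gates. Condition on $U'$. Let $\mathcal S$ be the set of restrictions to $\Omega$ of those stabilizers of $U'\ket{0^n}$ that are diagonal outside $\Omega$. The discarded parts commute, so the restrictions commute as well. Hence
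\begin{equation}\label{eq:count}
\bigl|\{g\in\mathcal S:\supp g\subseteq F\}\bigr|\le2^{|F|}\qquad\text{for all }F\subseteq\Omega .
\end{equation}
Every check $v$ gives an element $g\in\mathcal S$ that $BG$ conjugates to $Z^{v\cap\Omega}$. Write $\xi(g)=\supp(GgG^\dagger)$. Given $G$, the layer $B$ makes $GgG^\dagger$ diagonal with probability $3^{-|\xi(g)|}$. The probability we want is therefore at most
\begin{equation}\label{eq:first}
\sum_{g\in\mathcal S}\E_G\Bigl[3^{-|\xi(g)|}\,\one\{\xi(g)\text{ is irregular on every window}\}\Bigr].
\end{equation}

\emph{Step 2: Passing to a process of sets.}
Let $F_0\subseteq\Omega$ contain each site independently with probability $1/3$, so that $3^{-|\xi|}=\Pr[\xi\subseteq F_0]$. Call $F_0$ \emph{atypical} on a window if its density there is at distance at least $\alpha/3$ from both $1/3$ and $2/3$. Suppose $\xi$ has density $\rho$ on a window, and condition on $\xi\subseteq F_0$. The density of $F_0$ then has mean $(1+2\rho)/3$ and variance at most $1/(4m)$. If $\xi$ is irregular, this mean is more than $2\alpha/3$ away from both $1/3$ and $2/3$. By Chebyshev's inequality, $F_0$ is then atypical with conditional probability at least $1/2$, independently for each window. So if $\xi$ is irregular on every window,
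\begin{equation}\label{eq:atyp}
3^{-|\xi|}\le2^q\Pr[\xi\subseteq F_0\text{ and }F_0\text{ is atypical on every window}].
\end{equation}

Now obtain $F_t$ from $F_{t-1}$ as follows. For each inner gate of layer $t$ with exactly one qubit in $F_{t-1}$, independently add the other qubit with probability $1/5$, and otherwise remove the one that is present. We call either change a \emph{flip}. Nothing else changes. Let $G_t$ be the product of the inner gates in layers $1,\dots,t$. We claim that for every Pauli operator $g$ on $\Omega$ and every value of $F_0$,
\begin{equation}\label{eq:dual}
\Pr\bigl[\supp(G_tgG_t^\dagger)\subseteq F_0\bigm|F_0\bigr]=\Pr[\supp g\subseteq F_t\mid F_0].
\end{equation}
By induction it is enough to check this for one gate. If the set contains both or neither of its qubits, the gate does not affect the event. Suppose it contains exactly one. If $g$ is trivial on the pair, both sides impose no condition there. If not, the gate maps that part of $g$ to a uniform one of the $15$ nontrivial two-qubit Pauli operators, and $3$ of these are supported on the allowed qubit. Both sides then acquire the factor $1/5$. This proves the claim.

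Insert Eqs.~\eqref{eq:atyp} and~\eqref{eq:dual} into Eq.~\eqref{eq:first}, and sum over $g$ using Eq.~\eqref{eq:count}. The processes in different windows are independent, so the result is at most the product over the windows of $2\kappa$, where
\[
\kappa=\E\bigl[2^{|F_h|}\,\one\{F_0\text{ is atypical}\}\bigr]
\]
refers to the process in a single window $\Lambda$. It remains to prove $\kappa\le e^{-\Omega(m)}$, and from now on all sets lie in $\Lambda$.

\smallskip
\emph{Step 3: Weights of histories.}
Give a possible history $(F_0,\dots,F_t)$ the weight $2^{|F_t|}\Pr[F_0,\dots,F_t]$. Then $\kappa$ is the total weight of the histories of length $h$ with atypical $F_0$. Every initial set has weight $(2/3)^m$. An addition multiplies the weight by $2\cdot\frac15$ and a removal by $\frac12\cdot\frac45$. Thus a history with $J$ flips has weight
\begin{equation}\label{eq:weight}
(2/3)^m(2/5)^J .
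\end{equation}
We record three facts.

(i) \emph{From any set at any time, the sum of $(2/5)^J$ over the continuations to time $h$ with $J\ge J_0$ further flips is at most $(4/5)^{J_0}$.} Indeed $(2/5)^J=2^{-J}(4/5)^J$, and $2^{-J}$ is the probability of the continuation when each choice is made by a fair coin.

(ii) \emph{The weight $\zeta_t(F)=2^{|F|}\Pr[F_t=F\text{ and }F_0\text{ is atypical}]$ satisfies}
\begin{equation}\label{eq:zeta}
\zeta_t(F)\le1,\qquad\text{and}\qquad\zeta_t(F)\le2e^{-\theta m}\quad\text{if }\min\{|F|,m-|F|\}\le\theta m .
\end{equation}
For the first bound, let $g$ be any of the $4^{|F|}$ Pauli operators supported in $F$. By Eq.~\eqref{eq:dual}, $BG_t$ conjugates $g$ to a diagonal operator with probability $\Pr[\supp g\subseteq F_t]\ge\Pr[F_t=F]$. For any fixed gates, the $g$ that become diagonal commute, so there are at most $2^{|F|}$ of them. Hence $4^{|F|}\Pr[F_t=F]\le2^{|F|}$, as required. For the second bound, Hoeffding's inequality shows that $F_0$ is atypical with probability at most $2e^{-2\theta m}$, which settles the case $|F|\le\theta m$. Complementing all sets in a history gives a possible history with the same weight \eqref{eq:weight}, and it preserves atypicality. So $\zeta_t(F)=\zeta_t(\Lambda\setminus F)$, which settles the other case.

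(iii) \emph{Say that a set cuts an edge if it contains exactly one of its ends. If $t+2D\le h$ and $F_t$ cuts $\ell$ edges of $K_{t+2D}$, then there are at least $\ell/4$ flips in steps $t+1,\dots,t+2D$.} Indeed, by (B1) each of these edges carries an inner gate during those steps, so one of its ends flips at that gate or earlier within those steps. A site lies on at most four edges.

\smallskip
\emph{Step 4: Summing the weights.}
By Eq.~\eqref{eq:weight} and (i), the histories with at least $2m$ flips have total weight at most
\[
2^m(2/3)^m(4/5)^{2m}=(64/75)^m .
\]
In any other history, one of the first $\lfloor\sqrt L/4\rfloor$ blocks of $2D$ steps contains only $O(m/\sqrt L)$ flips. Let $t\le\sqrt L$ be the time at which this block starts. By (iii), $F_t$ cuts $O(m/\sqrt L)$ edges of $K_{t+2D}$, and $\Lambda$ has only $O(m/\sqrt L)$ further edges. A subset of $\Lambda$ is determined up to complement by the edges it cuts. The pair $(t,F_t)$ therefore belongs to a fixed list of size $e^{O(m\log L/\sqrt L)}=e^{o(m)}$.

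Fix a pair $(t,F)$ from this list. We bound the weight of the histories with atypical $F_0$ and $F_t=F$. If $\min\{|F|,m-|F|\}\le\theta m$, it is at most $2e^{-\theta m}$, by Eq.~\eqref{eq:zeta} and by (i) with $J_0=0$.

Otherwise, we claim that every continuation has at least $\theta^2m/800$ flips. We may suppose that it has fewer than $\theta m/4$. Since $|\Lambda\setminus K_h|\le2DhL^{D-1}\le\theta m/4$, at each time from $t$ onwards both the current set and its complement have at least $\theta m/2$ sites in $K_h$. Such a set cuts at least $\theta m/(2L)$ edges of $K_h$. For $D=1$ this only says that some edge is cut. For $D=2$, if every column of $K_h$ contains a cut edge, there are at least $L-2h\ge\theta L/2$ of them. If some column does not, then all uncut rows lie on the same side as that column. The other side is then contained in the cut rows, of which there must be at least $\theta m/(2L)$. Now at least $\theta L/100$ disjoint blocks of $2D$ steps fit between $t$ and $h$, and by (iii) each has at least $\theta m/(8L)$ flips. This proves the claim. By Eq.~\eqref{eq:zeta} and (i), the weight in this case is at most $(4/5)^{\theta^2m/800}$.

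Altogether,
\[
\kappa\le(64/75)^m+e^{o(m)}\max\Bigl\{2e^{-\theta m},\,(4/5)^{\theta^2m/800}\Bigr\}\le\tfrac12e^{-cm}
\]
for a suitable $c>0$ and all large $L$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:gap}:}
We may assume $\nu\le1/100$. Put $\alpha=\nu/4$, and take $c$ and $L_0$ from Lemma~\ref{lem:window}. The possible positions of a window of side $L\ge\max\{L_0,10\}$ form a lattice $\Gamma$ of side $N-L+1$. The densities of a set at neighbouring positions differ by at most $1/L$. Consequently:
\begin{quote}
$(**)$\quad If $v$ is sparse at one position and not sparse at a neighbouring one, it is irregular at the latter.
\end{quote}
Moreover, the average density of $v$ over all positions is $|v|/n+O(L/N)$, because each site away from the boundary lies in exactly $m$ windows.

\smallskip
\emph{The line.} Take $L=\lceil2c^{-1}\ln n\rceil$, and $d_0$ large enough that $d\ge L$. By Lemma~\ref{lem:window} with $q=1$ and a union bound, with probability at least $1-1/n$ no check is irregular at any position. By $(**)$, each check is then sparse everywhere or balanced everywhere. So $|v|/n$ is within $\alpha+o(1)\le\nu$ of $0$ or $1/2$.

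\smallskip
\emph{The grid.} Here $L$ will be a constant and $d_0=L$. Distances in $\Gamma$ are taken in the maximum norm. For $x,y\in\Gamma$, let $E(x,y)$ be the event that some check is irregular at $y$, or some check is sparse at exactly one of $x$ and $y$. We claim that
\begin{equation}\label{eq:peierls}
\Pr[E(x,y)]\le e^{-cL^2}+\sum_{q\ge1}2q^2(5L)^{4q}e^{-cL^2q}.
\end{equation}
The first term accounts for irregularity at $y$. For the second, let $v$ be a check that is sparse at exactly one of $x$ and $y$.

We first find a connected contour, by the standard cycle-space argument (see Ref.~\cite{Timar}). Let $\Pi$ be the set of edges of $\Gamma$ at exactly one end of which $v$ is sparse. Each unit square has an even number of edges in $\Pi$. Divide $\Pi$ into components by joining edges that lie on a common unit square. Each component again has an even number of edges on every unit square, and hence on every closed walk, since the unit squares generate the cycle space. A fixed path from $x$ to $y$ uses an odd number of edges of $\Pi$, and so an odd number of edges of some component $\Pi'$. Every path from $x$ to $y$ then does the same. Let $\Sigma$ be the set of non-sparse ends of the edges of $\Pi'$. It meets every path from $x$ to $y$ and is connected under steps of length one. By $(**)$, $v$ is irregular at each of its points.

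Let $\Delta$ be the diameter of $\Sigma$. Then $\Sigma$ lies within distance $\Delta$ of $x$ or within distance $\Delta$ of $y$. This is trivial if the bounding rectangle of $\Sigma$ spans $\Gamma$ in some direction. If it does not, the complement of the rectangle in $\Gamma$ is connected, so the rectangle must contain $x$ or $y$.

Choose a maximal subset $\Sigma'\subseteq\Sigma$ whose points have pairwise distance at least $L$, and let $q=|\Sigma'|$. The windows at these positions are disjoint. Every point of $\Sigma$ is within $L-1$ of $\Sigma'$, so $\Sigma'$ is connected under steps of length at most $2L$, and $\Delta\le2Lq$. Such a set is specified by a first point within $2Lq$ of $x$ or $y$, followed by a walk of $2(q-1)$ steps around a spanning tree. The number of possibilities is at most
\[
2(5Lq)^2(5L)^{4(q-1)}\le2q^2(5L)^{4q}.
\]
Applying Lemma~\ref{lem:window} to each of them proves Eq.~\eqref{eq:peierls}.

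The right-hand side of Eq.~\eqref{eq:peierls} does not depend on $n$ and tends to zero as $L$ grows. Fix $L$ so that it is at most $\nu^2/2$, and fix any $x\in\Gamma$. By Markov's inequality, with probability at least $1-\nu$ the event $E(x,y)$ holds for at most a fraction $\nu/2$ of the positions $y$. In that case, a check that is sparse at $x$ is sparse at all the remaining positions, and any other check is balanced at all of them. For every check $v$ and large $n$, the ratio $|v|/n$ is thus within $\alpha+\nu/2+O(L/N)\le\nu$ of $0$ or $1/2$.\hfill$\square$

\end{document}
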